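# Finite Surrogate Regret without a Surrogate Gap: Tight Bounds for the Logistic Loss and Improved Bounds for Fenchel–Young Losses on I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Sakaue, Bao, Tsuchiya, and Oki (2024) obtained horizon-independent surrogate regret bounds for structured prediction. Their bounds, including the one for i.i.d. data, grow as $1/a$, where $a$ is the *surrogate gap*. We show that this factor is necessary for adversarial data but not for i.i.d. data.

For multiclass classification, we determine the minimax regret against $\alpha$ times the base-2 logistic loss of linear estimators of norm at most $B$. It is linear in the horizon $T$ for $\alpha<1/2$. At $\alpha=1/2$, where no gap is left, it is $\Theta(B\sqrt T)$ for adversarial data and $\Theta(B^2)$ for i.i.d. data, with no assumption on the distribution. For the entire Fenchel–Young class of Sakaue et al., we replace $1/a$ by $\ln(2\min\{1/a,T\})$ on i.i.d. data. In contrast, the smooth hinge loss with $d$ classes forces regret $\Omega(dB^2/\ln^2d)$ even on i.i.d. data.

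## 1 Introduction

A predictor of discrete objects, such as classes or rankings, is usually judged by a target loss $L$ and trained with a convex surrogate loss $S$. In sequential prediction, the learner sees an input $x_t$, plays $\hat y_t$, and then observes the true output $y_t$. Its *surrogate regret* against a linear estimator $U$ is
$$
\mathcal R_T(S;U)=\mathbb E\sum_{t=1}^T\bigl(L(\hat y_t;y_t)-S(Ux_t;y_t)\bigr).
$$

Van der Hoeven (2020) showed that in multiclass classification this quantity can be *finite*, that is, bounded independently of $T$. Sakaue et al. (2024) extended the result to structured prediction with Fenchel–Young losses. They decode scores so that $\mathbb E[L]\le(1-a)S$ and use the gap $aS$ to pay for the second-order term of online gradient descent (OGD). This gives regret $O(\|U\|_F^2/a)$, and online-to-batch conversion carries the factor $1/a$ over to i.i.d. data. For the base-2 logistic loss $S_{\log}$ with $d$ classes and $\|U\|_F\le B$, they prove bounds of $O(B^2)$ and $\Omega(B^2/\ln^2d)$.

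Such a guarantee can be strengthened by reducing either the regret or the multiple of the surrogate loss. The multiple matters more on noisy data, where the cumulative surrogate loss is of order $T$. However, reducing it closes the gap, and the regret bound diverges. We ask how far the multiple can be reduced and whether the divergence is real.

For the logistic loss, we answer both questions up to absolute constants (Theorems 5.1 and 5.2). For inputs of norm at most one and $\ln(dT)\lesssim B\le\sqrt T$, the minimax regret against $\alpha S_{\log}$ is as follows.

| Multiple | Adversarial data | I.i.d. data |
|---|---|---|
| fixed $\alpha<1/2$ | linear in $T$ | linear in $T$ |
| $\alpha=1/2$ | $\Theta(B\sqrt T)$ | $\Theta(B^2)$ |
| $1/2<\alpha\le1$ | $\Theta(\min\{B^2/(\alpha-\frac12),\,B\sqrt T\})$ | $\Theta(B^2)$ |

Thus, on i.i.d. data, the logistic term in the bound of Sakaue et al. can be halved at a constant-factor cost in regret, and neither term can be improved further. For general Fenchel–Young losses, we improve the dependence on $1/a$ exponentially and also cover $a=0$ (Theorem 4.3). Independence does not help every surrogate in this way. The gap $1/d$ of the smooth hinge loss still costs a factor of $d/\ln^2d$ (Theorem 5.3).

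The adversarial column shows that our upper bounds cannot come from converting an adversarial regret bound. We instead use OGD only on examples where a constant gap is available. The remaining examples are contests between two outputs. We pass these to a perceptron driven by a reversible Gaussian random walk (Section 3). Its analysis follows the relative entropy of the *law* of the weights. On i.i.d. data, a geometrically distributed number of updates acts on this law as an implicit step, so no second-order term has to be paid for (Section 4).

### 1.1 Additional Related Work

**Surrogate regret and fast rates.** Van der Hoeven et al. (2021) prove an $\Omega(dB^2)$ adversarial lower bound for the smooth hinge loss. Later work treats limited feedback (Shibukawa et al., 2025) and moving comparators (Sakaue et al., 2025). In statistical learning, excess risk bounds for smooth surrogates contain a term of order $B/\sqrt T$ when the best risk is constant (Srebro et al., 2010). Even a linear comparison inequality, such as that of Mohri and Zhong (2026), retains this term. The fast rates of Cabannes et al. (2021) require margin conditions. The constant $1/2$ is that of Hellman and Raviv (1970), who bound the Bayes error by half the conditional entropy. We know of no earlier dimension-free $O(1/T)$ guarantee with this constant.

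**Techniques.** Our walk modifies the Gaussian fixed point walk of Liu et al. (2022), designed for discrepancy minimization, and we use their alternating-series construction. Relative entropy involving a Gaussian centered at the comparator appears in Bayesian online learning (Kakade and Ng, 2004). Dupuis et al. (2025) randomize the number of steps of a Markov algorithm to obtain an exact entropy flow, which they use for generalization bounds. Setting difficult examples aside is related to prediction with abstention (Neu and Zhivotovskiy, 2020).

## 2 Preliminaries

We write $(z)_+=\max\{z,0\}$. Asymptotic notation hides absolute constants only. OGD with step size $\eta$, started at zero and run on convex functions $F_j$, satisfies for every $U$ (Orabona, 2019)
$$
\sum_j\bigl(F_j(W_j)-F_j(U)\bigr)\le\frac{\|U\|_F^2}{2\eta}+\frac\eta2\sum_j\|\nabla F_j(W_j)\|_F^2. \tag{1}
$$

### 2.1 Problem Setting

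Inputs lie in a Euclidean space of arbitrary finite dimension and satisfy $\|x\|_2\le C$. The output set $\mathcal Y\subset\mathbb R^d$ is finite, and $0\le L\le L_{\max}$. *Adversarial data* are an arbitrary fixed sequence, and *i.i.d. data* come from an arbitrary unknown distribution. The comparator $U$ may depend on the sequence in the first case and on the distribution in the second.

Let $\mathcal R^{\rm adv}_T(S,B)$ and $\mathcal R^{\rm iid}_T(S,B)$ be the corresponding minimax regrets over all randomized learners, with $C=1$, $\|U\|_F\le B$, and the worst input dimension.

### 2.2 Surrogate Losses

Our general result concerns the setting of Sakaue et al. (2024).

**Assumption 2.1.** There are a norm with $\|\cdot\|_2\le\kappa\|\cdot\|$ and constants $\nu,\gamma,\lambda>0$ such that:

1. distinct outputs are at distance at least $\nu$;
2. each $L(\cdot\,;y)$ is affine on $\operatorname{conv}\mathcal Y$ and satisfies $0\le L(\mu;y)\le\gamma\|\mu-y\|$ there;
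3. the regularizer $\Psi:\operatorname{conv}\mathcal Y\to\mathbb R$ is continuous and $\lambda$-strongly convex.

Let $\hat\mu$ maximize $\langle\theta,\cdot\rangle-\Psi$ over $\operatorname{conv}\mathcal Y$. The *Fenchel–Young loss* is
$$S_\Psi(\theta;\mu)=\langle\theta,\hat\mu-\mu\rangle-\Psi(\hat\mu)+\Psi(\mu).$$
It is convex in $\theta$ with gradient $\hat\mu-\mu$ (Blondel et al., 2020). As a function of $\mu$, it is $\lambda$-strongly convex with minimum value zero at $\hat\mu$. The gap of Sakaue et al. is $a=1-4\gamma/(\lambda\nu)$. For $a>0$, their regret bound is of order $K\|U\|_F^2/a$, where $K=\gamma\kappa^2C^2/(\lambda^2\nu)$.

The *logistic loss* is $S_{\log}(\theta;y)=-\log_2p_\theta(y)$, where $p_\theta(y)\propto e^{\langle\theta,y\rangle}$ on $\mathcal Y$. It is the multiclass logistic loss when $\mathcal Y=\{e_1,\dots,e_d\}$ and the conditional random field loss in general.

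## 3 Reversible Voting

This section builds the learner for contests between two outputs. It needs a reversible Gaussian walk whose mean step length is exactly one at every state.

**Lemma 3.1.** *There is a Markov kernel on $\mathbb R$, reversible with respect to $\mathcal N(0,2)$, whose increment $\zeta\in\{0,\pm1,\pm2\}$ satisfies, at every state,*
$$
q:=\Pr(\zeta=0)=\Pr(|\zeta|=2)\le\tfrac1{200}\min\{\Pr(\zeta=1),\Pr(\zeta=-1)\}.
$$

*Proof.* We work on each coset $\theta_0+\mathbb Z$ separately. Put
$$g_j=e^{-(\theta_0+j)^2/4},\qquad \tau=-\tfrac14\sum_{j\in\mathbb Z}(-1)^jg_j.$$
The two representatives $\theta_0\in[-1,1)$ give opposite values of $\tau$, so we choose one with $\tau\ge0$. Poisson summation gives $\tau\le\sqrt\pi\sum_{m\ge1}e^{-\pi^2m^2}<10^{-4}$.

Define a weighted graph on $\mathbb Z$. The edge $\{-1,1\}$ and the loops at $-1$ and $1$ each have weight $\tau$. For $j\ge0$, the edge $\{\pm j,\pm(j+1)\}$ has weight
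$$
w_j^\pm=\sum_{i\ge1}(-1)^{i-1}g_{\pm(j+i)}-2\tau\mathbb 1_{j=0}.
$$
Both sequences $(g_{\pm j})_{j\ge1}$ decrease, so $w_j^\pm\ge0$ for $j\ge1$. Keeping two terms of the series shows that
$$w_0^\pm,\,w_1^\pm\ge e^{-9/4}(1-e^{-1/4})-2\tau>0.02.$$

The total weight at each vertex $j$, with a loop counted once, is $g_j$. This follows by telescoping for $j\ne0$ and from the definition of $\tau$ for $j=0$. The random walk on the graph is therefore reversible with respect to $(g_j)$. Steps of length $0$ or $2$ occur only at $j=\pm1$, where the claim follows from $\tau/0.02\le1/200$. ∎

A *binary example* is a triple $(\phi,o,s)$ consisting of a unit vector, a real offset, and a label $s\in\{\pm1\}$. The state of Algorithm 1 is $V=(V_1,\dots,V_k)$. It is initialized from $\Gamma_0$, where $\Gamma_M=\mathcal N(M,2I)^{\otimes k}$.

> **Algorithm 1: Reversible voting**, with parameters $k$ and $\rho_0,\dots,\rho_{k+1}\in[0,1]$
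>
> 1. Independently for each $i$, draw an increment $\zeta_i$ of the walk at $\langle V_i,\phi\rangle+o$.
> 2. Voter $i$ votes $-\operatorname{sign}\zeta_i$, or a uniform sign if $\zeta_i=0$. Predict $\hat s$ from the votes.
> 3. Observe $s$, and let $n$ be the number of wrong votes.
> 4. Choose a voter $i$ uniformly. If its vote was wrong, then with probability $\rho_n$ replace $V_i$ by $V_i+\zeta_i\phi$.

Fix a binary example and a vector $M$. Suppose that $V$ has a law $\pi$ with positive density, and let $V^+$ be the updated state. Write
$$g=\ln\frac{d\pi}{d\Gamma_M},\qquad \xi_i=|\zeta_i|,\qquad u=\frac s2\bigl(\langle M,\phi\rangle+o\bigr).$$

**Lemma 3.2.** *For all $\varphi_0,\varphi_1,\varphi_2>0$,*
$$
\mathbb E[g(V^+)-g(V)]\le\frac1k\,\mathbb E\Bigl[\rho_n\sum_{i\ \rm wrong}(-1-\ln\varphi_{\xi_i}-\xi_iu)+\rho_{n+1}\sum_{i\ \rm right}\varphi_{\xi_i}\Bigr].
$$

*Proof.* Let $f=d\pi/d\Gamma_{-o\phi}$, and let $V^{(i)}$ be the state after moving voter $i$. The function $\ln(d\Gamma_M/d\Gamma_{-o\phi})$ equals $\frac12\sum_i\langle M+o\phi,V_i\rangle$ plus a constant. A wrong voter has $\zeta_i=s\xi_i$, so its move changes $g$ by
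$$
\ln\frac{f(V^{(i)})}{f(V)}-\xi_iu\le\varphi_{\xi_i}\frac{f(V^{(i)})}{f(V)}-1-\ln\varphi_{\xi_i}-\xi_iu .
$$
Under $\Gamma_{-o\phi}$, the score $\langle V_i,\phi\rangle+o$ has law $\mathcal N(0,2)$ and is independent of the remaining components of $V$. By reversibility, replacing $V$ by $V^{(i)}$ and negating both $\zeta_i$ and vote $i$ preserves the joint law. This map turns a wrong vote into a right one and lowers $n$ by one. Changing measure back to $\pi$ gives
$$
\mathbb E\Bigl[\mathbb 1_{i\ \rm wrong}\,\rho_n\varphi_{\xi_i}\frac{f(V^{(i)})}{f(V)}\Bigr]=\mathbb E\bigl[\mathbb 1_{i\ \rm right}\,\rho_{n+1}\varphi_{\xi_i}\bigr].
$$
Averaging over $i$ proves the lemma. ∎

We say that Algorithm 1 *certifies* a continuous function $\Lambda$ *with weight* $c$ if, for all $\pi$, $M$, and binary examples,
$$
\Pr(\hat s\ne s)+c\,\mathbb E[g(V^+)-g(V)]\le\Lambda(u). \tag{2}
$$
The next lemma is our main tool. Its right-hand side equals $1/2$ at $u=0$, which leaves no gap over random guessing.

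**Lemma 3.3.** *With $k=1$, $\rho_n\equiv1$, and $\hat s$ equal to the single vote, Algorithm 1 certifies $\Lambda(u)=\frac12\log_2(1+2^{-u})$ with weight $1/2$.*

*Proof.* Put
$$z(u)=\log_2(1+2^{-u}),\qquad D(u)=z(u)+\ln z(u)+u-1,\qquad \beta=\frac{1-2^{-u}}{1+2^{-u}}.$$
We first show that $D(u)\ge\beta^2/6$. In terms of $\beta\in(-1,1)$, we have $z=1-\log_2(1+\beta)$ and $D=\ln z-\log_2(1-\beta)$. Hence
$$
\frac{dD}{d\beta}=\frac{Q(\beta)}{(1-\beta)(1+\beta)\ln\frac2{1+\beta}},\qquad Q(\beta)=2\beta-(1+\beta)\log_2(1+\beta).
$$
Since $Q''<-2/3$, the function $Q(\beta)-\beta(1-\beta)/3$ is concave on $(-1,1]$. It vanishes at $0$ and $1$, so $Q(\beta)/(\beta(1-\beta))\ge1/3$ for $\beta\ne0$. Also, $(1+\beta)\ln\frac2{1+\beta}\le2/e<1$. Thus $\beta^{-1}dD/d\beta\ge1/3$, and integrating from $D=0$ at $\beta=0$ gives the claim.

Now apply Lemma 3.2 with $\varphi_j=z(ju)$:
$$
2\Pr(\hat s\ne s)+\mathbb E[g(V^+)-g(V)]\le\mathbb E\bigl[z(\xi_1u)-\mathbb 1_{\hat s\ne s}D(\xi_1u)\bigr].
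$$
We have $z(0)+z(2u)-2z(u)=\log_2(1+\beta^2)$. Given $V$, a wrong vote with $\xi_1=1$ has probability at least $200q$. Since $D\ge0$, the conditional expectation on the right is at most
$$z(u)+q\log_2(1+\beta^2)-200q\beta^2/6\le z(u).\qquad∎$$

A general Fenchel–Young loss can vanish at finite scores. To handle this, we use several voters and the function
$$
\ell(v)=\max_{0\le b\le2}\{b(1-v)-b^2/2\}.
$$

**Lemma 3.4.** *For every $\epsilon\in(0,1/2]$, some version of Algorithm 1 with $k=O(\ln(1/\epsilon))$ certifies $\Lambda(u)=\ell(u/2)+\epsilon$ with weight $1$.*

The proof is in Appendix A.

## 4 Surrogate Regret Bounds for I.I.D. Structured Prediction

Our learners have a state $(W,V)$, where $W$ is an OGD iterate and $V$ is the state of Algorithm 1. A *training step* makes a prediction on an example and then does one of two things:

- It *forwards* a binary example to Algorithm 1, updating $V$ only.
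- It leaves $V$ unchanged and possibly updates $W$.

The choice, the binary example, and the update of $W$ depend only on $W$, the example, and fresh routing coins. Offsets are uniformly bounded. Training is slowed down as follows.

> **Algorithm 2: Learning with a geometric clock**
>
> Set $N_0=0$. In round $t$:
>
> 1. Draw $G_t$ independently with $\Pr(G_t=i)=\frac34\,4^{-i}$ for $i\ge0$. Set $N_t=N_{t-1}+G_t$.
> 2. If $N_t<t$, advance training through example $N_t$, and predict on $x_t$ from the resulting state with fresh randomness. Otherwise, predict arbitrarily.

For the analysis, imagine training on an infinite i.i.d. sequence. The sums below run over its first $N=N_T$ steps and refer to the predictions made in those steps.

**Proposition 4.1.** *Suppose that the data are i.i.d.*

*(a) If Algorithm 1 certifies $\Lambda$ with weight $c$, then for every fixed $M$,*
$$
\mathbb E\sum_{j\le N,\ j\ \rm forwarded}\bigl(\mathbb 1_{\hat s_j\ne s_j}-\Lambda(u_j)\bigr)\le\frac{ck\|M\|_2^2}4 .
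$$

*(b) For every continuous surrogate $S\ge0$ and fixed $U$, Algorithm 2 satisfies*
$$
\mathcal R_T(S;U)\le3\,\mathbb E\sum_{j\le N}\bigl(L(\hat y_j;y_j)-S(Ux_j;y_j)\bigr)+3L_{\max}.
$$

*Proof.* (a) Generate the run from i.i.d. *slots*. Each slot is a clock tick with probability $3/4$, and otherwise is an example together with its routing coins. Then $N$ counts the examples before the $T$th tick.

Cut the slots into blocks, each ending at the first slot that is not a forwarded example. Let $\mathcal F_j$ be generated by the final slots of the first $j$ blocks. Let $\pi_j$ be the law of $V$ after block $j$, given $\mathcal F_j$, so $\pi_0=\Gamma_0$.

Condition on $\mathcal F_{j-1}$. This determines $W$ during block $j$. The forwarded examples of the block are i.i.d., and there are $i$ of them with probability $(1-p)p^i$ for some $p\le1/4$. They, the initial $V$, and the final slot are mutually independent. If $P$ denotes the update kernel averaged over one forwarded example, then
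$$
\pi_j=(1-p)\sum_{i\ge0}p^iP^i\pi_{j-1}=(1-p)\pi_{j-1}+pP\pi_j . \tag{3}
$$
The block has no effect if $p=0$, so assume $p>0$.

We first check integrability. Given the examples, $i$ updates displace $V$ by one of at most $(5k)^i$ vectors of length at most $2i$. They therefore lower its differential entropy by at most $i\ln(5k)$. By (3), concavity of entropy, and induction, $\pi_j$ has a positive density, a finite second moment, and finite entropy. Hence $g=\ln(d\pi_j/d\Gamma_M)$ is integrable under $\pi_j$. By (3), it is also integrable under $\pi_{j-1}$ and $P\pi_j$.

Let $X(\pi)$ be the mean of $\mathbb 1_{\hat s\ne s}-\Lambda(u)$ on one forwarded example when $V\sim\pi$. The expected contribution of the block is
$$
\begin{aligned}
\sum_{i\ge0}p^{i+1}X(P^i\pi_{j-1})=\frac p{1-p}X(\pi_j)
&\le-\frac{cp}{1-p}\int g\,d(P\pi_j-\pi_j)\\
&=c\int g\,d(\pi_{j-1}-\pi_j)\\
&\le c\,\mathrm{KL}(\pi_{j-1}\|\Gamma_M)-c\,\mathrm{KL}(\pi_j\|\Gamma_M).
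\end{aligned}
$$
The three lines use (2), (3), and $\mathrm{KL}(\pi_{j-1}\|\pi_j)\ge0$, respectively.

The index $J$ of the block containing the $T$th tick is an $(\mathcal F_j)$-stopping time. Telescoping over $j\le\min\{J,m\}$ gives the bound $c\,\mathrm{KL}(\Gamma_0\|\Gamma_M)=ck\|M\|_2^2/4$. The summands in (a) are bounded and $\mathbb EN<\infty$, so we may let $m\to\infty$.

(b) Let $E_i$ be the expected value of $L-S$ in training step $i+1$. Since $\Pr(G_t>i)=\frac13\Pr(G_t=i)$,
$$\mathbb E[E_{N_t}]=3\,\mathbb E\sum_{i=N_{t-1}}^{N_t-1}E_i.$$
Round $t$ contributes at most $\mathbb E[E_{N_t}]+L_{\max}\Pr(N_t\ge t)$ to the regret. Finally, $\mathbb E\,2^{G_t}=3/2$ gives $\Pr(N_t\ge t)\le(3/4)^t$. Summing over $t$ proves (b). ∎

To apply the proposition under Assumption 2.1, normalize by setting
$$|\cdot|=\frac{\|\cdot\|}{\nu},\qquad \bar L=\frac{L}{\gamma\nu},\qquad f_W(\mu)=\frac4{\lambda\nu^2}S_\Psi(Wx;\mu).$$
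Then $\bar L(\mu;y)\le|\mu-y|$ and $f_W(\mu)\ge2|\mu-\hat\mu|^2$. Moreover, for $b\in[0,1]$,
$$
f_W((1-b)y+by')\le(1-b)f_W(y)+bf_W(y')-2b(1-b)|y-y'|^2. \tag{4}
$$
The following lemma, proved in Appendix B, gives a constant gap on all but two outputs. Let $c_0=1/6000$.

**Lemma 4.2.** *For each $(W,x)$, at least one of the following holds.*

*(i) Some random output $\hat y$ satisfies $\mathbb E\bar L(\hat y;y)\le(1-c_0)f_W(y)$ for all $y\in\mathcal Y$.*

*(ii) There are distinct outputs $y^\pm$ with $r:=|y^+-y^-|\le1.02$ and $f_W(y^\pm)\ge0.48$, such that $\bar L(y^\pm;y)\le(1-c_0)f_W(y)$ for every other output $y$.*

**Theorem 4.3.** *Suppose that Assumption 2.1 holds with $a\ge0$. For every $T$, there is a learner such that, for all i.i.d. data and all $U$,*
$$
\mathcal R_T(S_\Psi;U)\le O\bigl(K\|U\|_F^2\ln(2\min\{1/a,T\})\bigr)+4L_{\max}.
$$

*Proof.* Let $\delta=\frac12\max\{a,1/T\}$ and $R=2\kappa C/(\lambda\nu)$. Use Lemma 3.4 with $\epsilon=\delta/3$.

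In case (i) of Lemma 4.2, predict $\hat y$. Otherwise, predict $y^{\hat s}$, where Algorithm 1 receives
$$
\phi=\Bigl(\frac{2(y^+-y^-)x^\top}{R\lambda\nu^2r^2},\ *\Bigr),\qquad o=\frac{8(\Psi(y^-)-\Psi(y^+))}{\lambda\nu^2r^2}.
$$
The first component of $\phi$ has Frobenius norm at most one, and the nonnegative coordinate $*$ makes $\phi$ a unit vector.

Call a step of this second kind a *pair step* if the true output is $y^s$ for some sign $s$. In a pair step, forward $(\phi,o,s)$ with probability $r^2/4$, update $W$ with probability $\delta$, and otherwise do nothing. In every other step, update $W$. Updates are OGD steps on $f_W(y)$ with $\eta=c_0/R^2$. Let $N_{\rm p}$ count the pair steps among the first $N$.

First consider a pair step with true output $y$, and let $y'$ be the other member of the pair. For $M=(4RU,0)$,
$$v:=\frac u2=\frac{f_U(y')-f_U(y)}{2r^2}.$$
Applying (4) to $f_U\ge0$ with mixing weight $b/2$ gives $f_U(y)\ge r^2(b(1-v)-b^2/2)$ for all $b\in[0,2]$. Thus $f_U(y)\ge r^2\ell(v)$. Also, $\bar L\le r^2\mathbb 1_{\hat s\ne s}$. Averaging over the routing coins in Proposition 4.1(a) yields
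$$
\mathbb E\sum_{\rm pair}(\bar L-f_U)\le16kR^2\|U\|_F^2+0.35\,\delta\,\mathbb EN_{\rm p}.
$$

Next, $\|\nabla_Wf_W(y)\|_F^2\le4R^2|\hat\mu-y|^2\le2R^2f_W(y)$. By (1), the steps that update $W$ satisfy
$$\sum\bigl((1-c_0)f_W-f_U\bigr)\le3000R^2\|U\|_F^2.$$
Averaging over the routing coins and using Lemma 4.2 gives
$$
\mathbb E\sum_{\rm other}(\bar L-f_U)\le3000R^2\|U\|_F^2+\delta\,\mathbb E\sum_{\rm pair}f_U-0.47\,\delta\,\mathbb EN_{\rm p}.
$$

Add the two bounds and multiply by $\gamma\nu$. Since $\gamma\nu f_U=(1-a)S_\Psi$ and $\gamma\nu R^2=4K$, Proposition 4.1(b) gives
$$
\mathcal R_T\bigl((1+\delta)(1-a)S_\Psi;U\bigr)\le O\bigl(K\|U\|_F^2\ln(1/\delta)\bigr)+3L_{\max}.
$$
The multiple on the left is at most $1+1/T$. If $\mathbb ES_\Psi(Ux;y)\le L_{\max}$, replacing it by one costs at most $L_{\max}$. Otherwise, $\mathcal R_T(S_\Psi;U)\le0$ trivially. ∎

The next proposition, proved in Appendix C, shows that neither independence nor the condition $a\ge0$ can be dropped.

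**Proposition 4.4.** *Let $\mathcal Y=\{0,1\}$, let $L$ be the absolute loss, and let $\Psi(\mu)=\frac\lambda2(\mu^2-\mu)$, so that $a=1-4/\lambda$. There is an absolute constant $c_1$ such that, for $0\le a\le1/2$ and $c_1\le B\le\sqrt T$,*
$$
\mathcal R_T^{\rm adv}(S_\Psi,B)=\Omega(\min\{B^2/a,B\sqrt T\}),\qquad\mathcal R_T^{\rm iid}(S_\Psi,B)=\Omega(B^2).
$$
*For fixed $a<0$, both regrets grow linearly in $T$.*

Theorem 4.3 is therefore tight on these instances up to its logarithm. We do not know whether that logarithm is necessary in general. The next section removes it for the logistic loss.

**Remark 4.5 (Offline guarantees).** The prediction rule of a uniformly random round has expected target risk $\mathbb ES(Ux;y)+\mathcal R_T(S;U)/T$. Our upper bounds thus give the same improvements over the online-to-batch theorem of Sakaue et al.

## 5 Tight Surrogate Regret for Multiclass Classification with Logistic Loss

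In this section, $L$ is the 0-1 loss. The upper bound holds for any finite $\mathcal Y$. Put $R=C\max_{y,y'}\|y-y'\|_2$, so that $R^2=2C^2$ in multiclass classification.

**Theorem 5.1.** *There is a learner such that, for all i.i.d. data, all $T$, and all $U$,*
$$
\mathbb E\sum_{t=1}^T\mathbb 1_{\hat y_t\ne y_t}\le\frac T2\,\mathbb ES_{\log}(Ux;y)+6R^2\|U\|_F^2+3 .
$$

*Proof.* Let $p=p_{Wx}$ and $A=\{y:p(y)>1/5\}$.

If $|A|\ne2$, predict each $y\in A$ with probability at least $\log_5(5p(y))$. This is possible because $j\log_5(5/j)\le1$ for $j\in\{1,3,4\}$, and concavity bounds the required total probability by this quantity at $j=|A|$.

If $A=\{y^+,y^-\}$, predict $y^{\hat s}$ using the voter of Lemma 3.3. Its input is $o=0$ and $\phi=((y^+-y^-)x^\top/R,*)$, padded to unit length. Forward the example if the true output is $y^s$ for some sign $s$.

On every example that is not forwarded, take an OGD step on $F(W)=-\ln p_{Wx}(y)$ with $\eta=1/(2R^2)$. On such an example, the mistake probability is at most $F(W)/\ln5$. This holds by construction if $y\in A$, and because $F(W)\ge\ln5$ otherwise.

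Pinsker's inequality gives $\|\nabla F(W)\|_F^2\le R^2(1-p(y))^2\le R^2F(W)/2$. Thus (1) yields $\frac78\sum F(W)\le\sum F(U)+R^2\|U\|_F^2$. Since $5^7\ge4^8$, these steps contribute at most $R^2\|U\|_F^2/\ln4$ to the excess over $F(U)/\ln4=\frac12S_{\log}$.

For forwarded examples, take $M=(2RU/\ln2,0)$. If $y'$ is the other member of $A$, then
$$
\Lambda(u)=\tfrac12\log_2\bigl(1+e^{\langle Ux,y'-y\rangle}\bigr)\le\tfrac12S_{\log}(Ux;y).
$$
By Proposition 4.1(a), these steps contribute at most $R^2\|U\|_F^2/(2\ln^22)$. The two contributions sum to at most $2R^2\|U\|_F^2$, and Proposition 4.1(b) finishes the proof. ∎

The following theorem, proved in Appendix C, shows that both the multiple and the order of the regret are optimal. At $\alpha=1$, it also removes the $\ln^2d$ factor from the lower bound of Sakaue et al., using only i.i.d. data.

**Theorem 5.2.** *Consider $d\ge2$ classes. There is an absolute constant $c_1$ such that, for $c_1\ln(dT)\le B\le\sqrt T$ and $\alpha\in[1/2,1]$,*
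$$
\mathcal R_T^{\rm iid}(\alpha S_{\log},B)=\Theta(B^2),\qquad
\mathcal R_T^{\rm adv}(\alpha S_{\log},B)=\Theta\Bigl(\min\Bigl\{\frac{B^2}{\alpha-1/2},B\sqrt T\Bigr\}\Bigr).
$$
*For $0\le\alpha<1/2$, both are at least $(1/2-\alpha)T-1$.*

The i.i.d. comparator must be fixed before sampling, as it is in a risk bound. If it could depend on the sample, drawing inputs from a sufficiently large set would reproduce the adversarial instance at $\alpha=1/2$.

**The smooth hinge loss.** Let $m=\theta_y-\max_{j\ne y}\theta_j$. The smooth hinge loss $S_{\rm sh}$ equals $1-2m$ for $m\le0$ and $(1-m)_+^2$ otherwise. Its gap is $1/d$, which leads to regret $O(dB^2)$ (Van der Hoeven, 2020). Theorem 4.3 might suggest that independence reduces the factor $d$ to $\ln d$. This is false.

**Theorem 5.3.** *For all sufficiently large $d$, all $B\ge2$, and all $T\ge d^2B^2$,*
$$\mathcal R_T^{\rm iid}(S_{\rm sh},B)=\Omega(dB^2/\ln^2d).$$

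The proof in Appendix D keeps all $d$ classes in contention at once, whereas the difficult examples in our upper bounds involve only two. The difference between the logistic and smooth hinge losses observed by Sakaue et al. therefore persists on i.i.d. data, up to logarithmic factors.

## Appendix A: Proof of Lemma 3.4

If a fraction $p$ of the voters supports a label, predict that label with probability $2p-1/2$, clipped to $[0,1]$. The two probabilities sum to one. Set $\rho_n=(1+1.01^{k/4-n})^{-1}$, and write $w=2n/k-1/2$ and $m=\min\{\rho_n,1-\rho_n\}$. The mistake probability is at most $(w)_+$, and
$$
0\le\rho_{n+1}-\rho_n\le0.01m,\qquad (w)_+-w\rho_n=|w|m\le0.01m+1.5\cdot1.01^{-k/200}.
$$
The last inequality uses $|w|\le1.5$ and $m\le1.01^{-k|w|/2}$.

Define $h(v)>0$ by $h+\ln h=1-2v$. Then
$$h(0)=1,\qquad h'=-\frac{2h}{1+h},\qquad 0<h''=\frac{4h}{(1+h)^3}\le\frac{16}{27}<0.6.$$
In particular, $h$ decreases and $1-v\le h(v)\le1-v+0.3v^2$.

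Put $v=u/2$, $\varphi_j=h(jv)$, and $\bar\varphi=\frac1k\sum_i\varphi_{\xi_i}$. The summand of a wrong voter in Lemma 3.2 equals $\varphi_{\xi_i}-2$. Hence the left side of (2) is at most
$$
\begin{aligned}
\mathbb E\bigl[(w)_+-(w+\tfrac12)\rho_n+\rho_{n+1}\bar\varphi\bigr]
&\le\mathbb E\bigl[\rho_n(\bar\varphi-\tfrac12)+0.01m(1+\bar\varphi)\bigr]+1.5\cdot1.01^{-k/200}\\
&\le\mathbb EH(\bar\varphi)+1.5\cdot1.01^{-k/200}.
\end{aligned}
$$
Here maximizing over $\rho_n\in[0,1]$ gives
$$H(\varphi)=\max\{0,\ 0.505\varphi-0.245,\ \varphi-\tfrac12\}.$$
This function equals $0$ for $\varphi\le0.48$, equals $\varphi-\frac12$ for $\varphi\ge0.52$, and never exceeds $(\varphi-\frac12)_++0.01$.

Condition on $V$. The $\xi_i$ are independent, and each differs from one with probability at most $1/200$. Let $\mathcal E$ be the event that at most $k/100$ of them do. Hoeffding's inequality gives $\Pr(\mathcal E^c)\le e^{-k/20000}$. We claim that $\mathbb EH(\bar\varphi)\le\ell(v)+\Pr(\mathcal E^c)$.

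*Case $v\le0.4$.* On $\mathcal E$, we have $\bar\varphi\ge0.99\cdot0.6>0.52$. Therefore
$$\mathbb EH(\bar\varphi)\le\psi(v)-\tfrac12+\Pr(\mathcal E^c),\qquad\psi(v):=\frac1k\sum_i\mathbb Eh(\xi_iv).$$
Since $\mathbb E\xi_i=1$ and $\mathbb E\xi_i^2\le1.005$, we have $\psi(0)=1$, $\psi'(0)=-1$, $\psi'\in[-2,0]$, and $\psi''\le1$. On the other hand, $\ell(0)=1/2$, and $\ell'(v)$ is $v-1$ clipped to $[-2,0]$. Thus $\psi'\le\ell'$ to the right of zero and $\psi'\ge\ell'$ to the left, which gives $\psi-\frac12\le\ell$.

*Case $v>0.4$.* Now every $\varphi_j$ is at most one, so $H(\bar\varphi)\le1$. On $\mathcal E$, we have $\bar\varphi\le h(v)+0.01$. If $v\ge0.7$, this is less than $0.48$, and $H(\bar\varphi)=0$. If $v<0.7$, then $\ell(v)=(1-v)^2/2\ge0.045$ and $h(v)-\frac12\le\ell(v)-0.032$. Again $H(\bar\varphi)\le\ell(v)$ on $\mathcal E$.

This proves the claim. Taking $k=O(\ln(1/\epsilon))$ makes the two exponential error terms sum to at most $\epsilon$. ∎

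## Appendix B: Proof of Lemma 4.2

Write $f=f_W$ and $\Delta(y)=\sqrt{f(y)/2}\ge|y-\hat\mu|$. Distinct outputs satisfy $1\le|y-y'|\le\Delta(y)+\Delta(y')$.

Suppose that at most one output has $\Delta\le0.51$. We adjust the decoder of Sakaue et al. Let $y^*$ minimize $\Delta$, and put $\Delta^*=\Delta(y^*)$ and $p=\min\{1,2(1-c_0)\Delta^*\}$. With probability $p$, play a random output with mean $\hat\mu$. Otherwise, play $y^*$.

By affineness, the expected loss on $y^*$ is at most $p\Delta^*\le(1-c_0)f(y^*)$. On any other $y$, with $\Delta=\Delta(y)>0.51$, it is at most
$$
\begin{aligned}
\Delta+(1-p)\Delta^*&\le\Delta+\Delta^*(1-2\Delta^*)_++2c_0(\Delta^*)^2\\
&\le2\Delta-\tfrac12+c_0f(y)\\
&=\Bigl(1-\bigl(1-\tfrac1{2\Delta}\bigr)^2+c_0\Bigr)f(y).
\end{aligned}
$$
Since $(1-\frac1{2\Delta})^2\ge51^{-2}\ge2c_0$, case (i) holds.

Otherwise, choose distinct $y^\pm$ with $\Delta(y^\pm)\le0.51$. Then $r\le1.02$ and $\Delta(y^\pm)\ge0.49$, so $0.48\le f(y^\pm)\le0.5202$. By (4), their midpoint has $f\le0.0202$ and is therefore within $0.101$ of $\hat\mu$.

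For a third output $y$, the point $(y+y^+)/2$ is at distance $|y-y^-|/2\ge1/2$ from that midpoint. Hence $f((y+y^+)/2)\ge2(0.399)^2$. Using (4) again,
$$
f(y)\ge|y-y^+|^2+4(0.399)^2-0.5202\ge|y-y^+|^2+0.1\ge1.1\,|y-y^+|.
$$
The same holds for $y^-$, which proves (ii). ∎

## Appendix C: Proofs of Proposition 4.4 and Theorem 5.2

As in the lower bounds of Van der Hoeven et al. (2021) and Sakaue et al. (2024), we give each difficult input its own coordinate. Take $J\le T$ *hard* inputs and assign each a permanent label, chosen independently and uniformly from two labels. Add one *easy* example.

Suppose that every labeling admits a comparator of norm at most $B$ whose surrogate loss is at most $s+1/T$ on hard examples and $1/T$ on the easy one. Averaged over labelings, any learner errs with probability at least $1/2$ at the first occurrence of a hard input.

For adversarial data, show each hard input once and then repeat the easy example. For i.i.d. data, give each hard input mass $1/(4T)$ and put the remaining mass on the easy example. Each round then shows a new hard input with probability at least $3J/(16T)$. Consequently,
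$$
\mathcal R_T^{\rm adv}\ge J\bigl(\tfrac12-s\bigr)-1,\qquad\mathcal R_T^{\rm iid}\ge J\bigl(\tfrac3{32}-\tfrac s4\bigr)-1. \tag{5}
$$
Below, $J=\lfloor B^2/(32m^2)\rfloor$ for a parameter $m\in[B/\sqrt T,3]$. Taking $c_1$ large absorbs the rounding and the terms $-1$.

*Proof of Proposition 4.4.* Direct substitution gives $S_\Psi(\theta;y)=\ell(2(2y-1)\theta/\lambda)/(1-a)$. Use orthonormal inputs. Give hard examples correctly signed scores of magnitude $\lambda m/2$, where $m\le1$, and give the easy example magnitude $\lambda/2$. Since $\lambda\le8$, the squared norm is at most $16(Jm^2+1)\le B^2$. We may take $s=(1-m)^2/(2(1-a))$.

The choice $m=\max\{a,B/\sqrt T\}$ gives $\frac12-s\ge m/2$, and the choice $m=1$ gives $s=0$. Both lower bounds follow from (5). If $a<0$, uniform labels and $U=0$ give regret $\frac12-\frac1{2(1-a)}>0$ per round. ∎

*Proof of Theorem 5.2.* Let $\beta=\ln(2dT)$. The hard inputs are $(e_0+e_i)/\sqrt2$ for $i=1,\dots,J$, with classes $j_i\in\{1,2\}$. The easy input is $e_{J+1}$, with class $1$. Define the columns of $U$ by
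$$U_0=\sqrt2\beta(e_1+e_2),\qquad U_i=\sqrt2m\,e_{j_i},\qquad U_{J+1}=\beta e_1.$$
Then $\|U\|_F^2=5\beta^2+2Jm^2\le B^2$. The classes with score zero add at most $de^{-\beta}/\ln2\le1/T$ to the logistic loss. Hence (5) holds with $s=\alpha\log_2(1+e^{-m})$.

Taking $m=3$ gives $s\le0.08$, so $\mathcal R_T^{\rm adv}\ge\mathcal R_T^{\rm iid}=\Omega(B^2)$. Theorem 5.1 supplies the matching i.i.d. upper bound.

Put $b=\alpha-1/2$. The preceding bound is the required adversarial lower bound if $b>1/8$. Otherwise, take $m=\max\{8b,B/\sqrt T\}\le1$. Convexity gives $\log_2(1+e^{-m})\le1-m/2$ on $[0,1]$, so $\frac12-s\ge m/4-b\ge m/8$. By (5), $\mathcal R_T^{\rm adv}=\Omega(B^2/m)$, as claimed.

For the adversarial upper bound, predict each $y$ with probability at least $(\log_4(4p_{Wx}(y)))_+$. This is possible because $j\log_4(4/j)\le1$ for $j\in\{1,2,3\}$. The mistake probability is at most $\frac12S_{\log}(Wx;y)$. Run OGD on $F=-\ln p_{Wx}(y)$, for which $\|\nabla F\|_F^2\le\min\{F,2\}$. By (1), the step size $B/\sqrt T$ gives regret $O(B\sqrt T)$. For $b>0$, the step size $2b$ gives
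$$(1-b)\sum F(W)\le\sum F(U)+B^2/(4b).$$
Since $1/(2(1-b))\le\alpha$, the regret is $O(B^2/b)$.

Finally, let $\alpha<1/2$. Use the single input $e_0$ with independent uniform labels in $\{1,2\}$. The scores $\beta(e_1+e_2)$ have logistic loss at most $1+1/T$, while every learner errs with probability at least $1/2$. ∎

## Appendix D: Proof of Theorem 5.3

Set
$$
k=\ln d,\quad N=\lfloor B^2dk/100\rfloor,\quad\Delta=\sqrt{8k},\quad\beta=\frac\Delta{\sqrt N},\quad T_0=\frac{dN}{256k^3}.
$$
For large $d$, we have $N\ge128k^4$, $k^2\beta^2/2\le1$, $\beta\le1$, and $T_0\le T$.

Draw independent uniform vectors $\sigma_1,\dots,\sigma_d\in\{\pm1\}^N$. Given these vectors, the data are i.i.d. as follows. With probability $T_0/T$, an example is *hard*: its class $y$ is uniform, and $x=(\xi/\sqrt N,0)$, where the signs $\xi_i$ are conditionally independent with means $\beta\sigma_{y,i}$. Otherwise, $x=e_{N+1}$ and the class is $1$. All expectations below include the draw of the $\sigma_j$.

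**The comparator.** Let row $j$ of $U$ be $(\varepsilon\sigma_j,\mathbb 1_{j=1})$, where $\varepsilon=20/(d\Delta)$. Then $\|U\|_F^2=50N/(dk)+1\le B^2$, and easy examples have zero loss.

On a hard example, put $Z_j=\langle\sigma_j,\xi\rangle/\sqrt N$. The variable $Z_y$ has mean $\Delta$ and variance at most one. For $j\ne y$, the variable $Z_j$ is a normalized sum of uniform signs, independent of $Z_y$. In particular, $\mathbb E\max_{j\ne y}Z_j\le\sqrt{2k}=\Delta/2$. The margin $m$ therefore satisfies
$$\mathbb Em\ge\varepsilon\Delta/2,\qquad\mathbb E(m)_+^2\le\varepsilon^2\mathbb E(Z_y-Z_j)^2\le2\varepsilon^2\Delta^2.$$
Since $S_{\rm sh}\le1-2m+(m)_+^2$, the expected loss on a hard example is at most $1-20/d+800/d^2\le1-10/d$.

**The learner.** Given the past, the signs $\sigma_{j,i}$ are independent. Denote their posterior means by $b_{j,i}$. In a hard round, the predictive probability of $(y=j,\xi)$ is
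$$d^{-1}2^{-N}\prod_i(1+\beta b_{j,i}\xi_i)\le d^{-1}2^{-N}e^{\beta\langle b_j,\xi\rangle}.$$
Let $\xi'$ be an independent uniform sign vector. The probability of a correct prediction is at most
$$
\frac1d\,\mathbb E\max_je^{\beta\langle b_j,\xi'\rangle}
\le\frac1d\Bigl(\sum_j\mathbb Ee^{k\beta\langle b_j,\xi'\rangle}\Bigr)^{1/k}
\le\frac ed\Bigl(\mathbb Ee^{k^2\beta^2\|b_1\|_2^2/2}\Bigr)^{1/k}. \tag{6}
$$

Condition on the number $n$ of earlier hard examples of class $1$. The variables $b_{1,i}$ are then independent. One observation has mutual information at most $\beta^2$ with $\sigma_{1,i}$, and the observations are independent given that sign. Pinsker's inequality gives $\mathbb E[b_{1,i}^2\mid n]\le2n\beta^2$. Using $e^z\le1+2z$ on $[0,1]$, we obtain
$$
\mathbb E\bigl[e^{k^2\beta^2\|b_1\|_2^2/2}\mid n\bigr]\le e^{wn},\qquad w=2k^2\beta^4N=\frac{128k^4}N\le1 .
$$
The count $n$ is binomial with mean at most $T_0/d$, so $\mathbb Ee^{wn}\le e^{2wT_0/d}=e^k$. By (6), the learner is correct in a hard round with probability at most $e^2/d<8/d$.

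Each hard round thus contributes expected regret at least $2/d$, and easy rounds contribute a nonnegative amount. The total is at least
$$\frac{2T_0}d=\frac N{128k^3}=\Omega\Bigl(\frac{dB^2}{\ln^2d}\Bigr).$$
Some fixed choice of $\sigma_1,\dots,\sigma_d$ attains at least this average. ∎
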